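# Asynchronous Learning over Networks with a Common Minimizer: An Exact Flow Formula for the Noiseless Minimax Error, and Bounds under Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that diffusion adaptation remains stable when agents with different strongly convex costs and a common minimizer wake up and communicate at random. We determine how fast such a network can learn. For smooth costs, noiseless gradients and unrestricted dimension, we find the exact minimax squared error, over all randomized strategies, for every finite pattern of activations, delays and link failures. It equals $R^2/\Gamma$, where $R$ bounds the initial error and $\Gamma$ is the value of a convex maximum-flow problem in which active agents amplify the flow. A diffusion strategy attains this value with one vector per message and one private vector per agent. Its weights depend on the whole pattern in general, and only on the past when the agents act one after another. When $N$ agents with condition number $\kappa\gg N$ take turns, the optimal contraction per step is about $1-1/\sqrt{N\kappa}$. We also give two results for noisy gradients. A variant that needs no knowledge of the network is mean-square stable on every random topology of the Zhao–Sayed model, with an accelerated rate when the relative noise is small. For server-based patterns with condition numbers of at least 32, we determine up to universal constants the error reduction attainable by strategies that stay in the span of the observed gradients.

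## I. Introduction

In many networks the agents estimate the same parameter from different kinds of data. Their costs then differ but have the same minimizer. Diffusion strategies suit this situation because their stability is insensitive to the topology [2]. Zhao and Sayed [1] proved that this property survives random step-sizes, link failures and combination weights. They also asked how asynchrony changes the convergence rate, and how close an asynchronous network can come to a centralized solution. Their answers concern one recursion with small step-sizes, so they do not separate the loss caused by asynchrony from the loss caused by the recursion.

Limits that apply to whole classes of strategies have mostly been studied in two other settings. In the first, all agents have the same cost. In the second, the costs are unrelated and their sum is minimized. The graph oracle model [3] gives lower bounds for the first setting in terms of the depth and size of a dependency graph. Matching bounds, up to constant or logarithmic factors, are known for intermittent communication [4] and for several models of computation and communication times [5], [6]. The two settings have very different complexities, and [7] examines which assumptions close the gap.

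For different costs with a common minimizer, accelerated rates and minimax bounds have been studied under random sampling of the costs [8], [9]. Ordinary momentum can diverge in this situation [10]. For a single agent, the exact minimax error was found by Taylor and Drori [11], [12]. We know of no exact result for a network with different costs.

This article addresses four questions.

1. Given a realization of the asynchronous events, what is the smallest error that any strategy can guarantee?
2. Can a diffusion strategy attain it?
3. Can diffusion be accelerated and remain stable on every topology?
4. How does gradient noise change the limit?

We answer the first two exactly for noiseless gradients. We answer the third in the random model of [1]. We answer the fourth up to constants for server-based patterns and span strategies, with condition numbers of at least 32. Longer proofs are in the appendices.

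Several tools come from earlier work. With one agent, our recursion is the method of [11] and our lower bound is that of [12]. The one-step inequality in Appendix A adapts the potential argument of [11]. Smoothed maxima of affine functions in a random basis are standard hard instances [3]. One anchor point per cost appears, under random sampling, in [13]. Lemma 2 is a variant of the usual estimate for accelerated stochastic approximation [14], and noise that hides coordinates comes from [15]. The contribution here is the flow problem, together with the fact that its primal and dual solutions give an optimal strategy and a matching hard instance for every pattern.

*Notation:* Vectors are real, $\|\cdot\|$ is the Euclidean norm, and $|I|$ is the length of a set $I\subset\mathbb R$. Agents are indexed by $k$ and $\ell$, and vertices by $u$ and $v$. We drop the index $k$ when one agent is under discussion.

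## II. Preliminaries

There are $N$ agents, and agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$.

**Assumption 1 (Costs).** Each $J_k$ is $\lambda_k$-strongly convex and has an $L_k$-Lipschitz gradient, where $0<\lambda_k<L_k$. All costs have the same minimizer $w^o$, and $\|w^o\|\le R$. ∎

These are the curvature and common-minimizer conditions of [1], stated for real vectors and without second derivatives. We write

$$q_k\triangleq\lambda_k/L_k,\qquad b_k\triangleq 1/q_k-1 .$$

We use two standard facts. First, a convex function $h$ with a $b$-Lipschitz gradient satisfies [16, Thm. 2.1.5]

$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2b}\|\nabla h(x')-\nabla h(x)\|^2 .\tag{1}$$

Second, let $\phi$ be closed, proper and convex, and define

$$J(x)=\lambda\Big[\tfrac12\|x\|^2+\min_y\big\{\phi(y)+\tfrac b2\|y-x\|^2\big\}\Big].\tag{2}$$

The inner minimum is a Moreau envelope [17, Ch. 12]. Hence $J$ is $\lambda$-strongly convex and its gradient is $\lambda(1+b)$-Lipschitz. Moreover,

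$$\nabla J(x)=\lambda[x+b(x-y)],\tag{3}$$

where $y$ is the minimizer in (2), called the proximal point.

## III. Asynchronous Networks

### A. Patterns and Strategies

A *pattern* is a finite directed acyclic graph with one source and one sink, in which every vertex lies on a path from the source to the sink. We write $u\prec v$ if there is a path from $u$ to $v\ne u$. Each vertex other than the source and sink is either *idle* or *active*. An active vertex is one gradient evaluation by one agent. The set $V_k$ of active vertices of agent $k$ is totally ordered by $\prec$, since an agent remembers its past. We let $V=\bigcup_kV_k$.

Every finite realization of the model of [1] is a pattern. It has a vertex $(k,i)$ for agent $k$ at time $i$, which is active if the agent adapts at that time. There is an edge from $(\ell,i-1)$ to $(k,i)$ if $\ell=k$ or the link from $\ell$ to $k$ works. Delayed messages give edges that skip time slots. The sink is the final estimate of a chosen agent, and vertices that cannot reach it are deleted.

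A *strategy* selects a query point $x_v$ at each $v\in V_k$ and observes $J_k(x_v)$ and $\nabla J_k(x_v)$. The query may be any measurable function of a shared random seed and the observations at vertices $u\prec v$. The strategy outputs $\hat w$ at the sink. It may know the pattern and the constants in Assumption 1. The minimax error of the pattern is

$$\mathcal E\triangleq\sup_M\ \inf_{\text{strategies}}\ \sup_{\text{costs}}\ \mathbb E\|\hat w-w^o\|^2 .\tag{4}$$

### B. Flows with Gains

A *flow* assigns a number $F_{uv}\ge0$ to every edge. The source emits a total of one. Every idle or active vertex $v$ receives $f_v=\sum_uF_{uv}$ and emits $f_v+\delta_v$. The *gain* $\delta_v$ is nonnegative, and it is zero at idle vertices. For $v\in V_k$, let

$$c_v\triangleq\sum_{u\in V_k,\ u\preceq v}\delta_u$$

be the total gain that agent $k$ has produced so far. The flow is *feasible* if

$$H(f_v,\delta_v)\triangleq\big(\sqrt{f_v+\delta_v}-\sqrt{f_v}\big)^2\le q_kc_v\qquad\text{for all }k\text{ and }v\in V_k .\tag{5}$$

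The *network gain* $\Gamma$ is the largest amount $1+\sum_v\delta_v$ that a feasible flow delivers to the sink.

The function $H(f,\delta)=2f+\delta-2\sqrt{f(f+\delta)}$ is convex and positively homogeneous, so $\Gamma$ is the value of a convex program. Also, $H$ is nonincreasing in $f$, and $H(f,\delta)\le\delta^2/(4f)$.

**Lemma 1 (Optimal flows).** The feasible flows form a compact set. Every optimal flow satisfies (5) with equality.

*Proof:* Since $H\ge\delta-2\sqrt{f\delta}$ and $q_k<1$, condition (5) bounds $\delta_v$ in terms of $f_v$ and earlier gains. Induction along the graph gives boundedness, and the set is clearly closed. If (5) is strict at $v$, increase $\delta_v$ slightly and send the surplus along a path to the sink. Elsewhere this can only raise inflows and the numbers $c_u$. The new flow is therefore feasible and delivers more. ∎

### C. Two Classes of Patterns

A pattern is *sequential* if $V$ is totally ordered. Incremental and token-passing networks are of this kind.

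A pattern is *server-based* if each $v\in V$ occupies a time interval of positive length, and $u\prec v$ exactly when $u$ finishes no later than $v$ starts. This describes agents that exchange information through a server, with arbitrary availability and computation times. Sequential patterns are a special case.

## IV. Main Results

The central result, Theorem 1, is the identity $\mathcal E=R^2/\Gamma$ for noiseless gradients. The flow on an edge measures the precision of the estimate sent over it. Splitting and merging the flow corresponds to forming convex combinations. Condition (5) says that an agent can add more precision when it has already contributed more, because it has learned about its own cost.

Corollary 1 gives the price of asynchrony in a basic case. Let $N$ agents with the same small $q$ take turns. If their costs were known to be identical, the error norm could contract by $1-\sqrt q$ per step. An agent working alone achieves about $1-\sqrt q/N$ per step. The optimal factor for the network is about

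$$1-\sqrt{q/N}.$$

Section VI treats gradient noise. Theorem 2 gives a diffusion strategy that is stable on every topology with step-sizes of order $1/\sqrt{\lambda_kL_k}$, provided the relative noise is small. Theorem 3 shows that, on server-based patterns and for span strategies, noise acts like an adversary who erases a limited number of gradient evaluations.

## V. The Minimax Error

### A. An Optimal Diffusion Strategy

Fix an optimal flow. The source sends $\psi=0$, and each agent keeps a private vector $m_k$, initially zero. Every other vertex first combines the vectors it receives:

$$w_v=\sum_u\frac{F_{uv}}{f_v}\,\psi_u ,\tag{6a}$$

with $w_v=0$ if $f_v=0$. If $v$ is idle or $c_v=0$, it sends $\psi_v=w_v$. Otherwise, for $v\in V_k$, put

$$r_v=\sqrt{q_kc_v},\qquad\tau_v=\frac{c_v-\delta_v}{(1-q_k)c_v},$$

and perform

$$x_v=\tau_vm_k+(1-\tau_v)w_v,\tag{6b}$$

$$\psi_v=\frac{\sqrt{f_v}\,w_v+r_v\big(x_v-\nabla J_k(x_v)/\lambda_k\big)}{\sqrt{f_v}+r_v},\tag{6c}$$

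$$m_k\leftarrow x_v-\nabla J_k(x_v)/L_k .\tag{6d}$$

The output is the vector (6a) formed at the sink. Only $\psi_v$ is transmitted. The vector $m_k$ carries the momentum and never leaves agent $k$.

**Theorem 1 (Exact minimax error).** Under Assumption 1 and with noiseless gradients, every pattern satisfies

$$\boxed{\ \mathcal E=R^2/\Gamma\ }\tag{7}$$

Strategy (6a)–(6d) guarantees $\|\hat w-w^o\|^2\le R^2/\Gamma$ in every dimension.

*Proof:* See Appendix A for the upper bound and Appendix B for the lower bound. ∎

Thus longer messages, function values and randomization cannot improve the worst-case error (4).

### B. Sequential and Synchronous Networks

**Corollary 1 (Explicit rates).** Assume the setting of Theorem 1.

(a) In a sequential pattern, number the active vertices $1,\dots,n$. Set $f_1=1$ and $f_{j+1}=f_j+\delta_j$, where $\delta_j$ is the largest gain allowed by (5). Then $\Gamma=f_{n+1}$. The resulting strategy needs no knowledge of future activations and is minimax optimal after every step.

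(b) If $N$ agents with the same $q$ act in cyclic order, then $\mathcal E=\Theta(R^2\rho^{2n})$ as $n\to\infty$, where $\rho$ is the unique root in $(0,1)$ of

$$(1-\rho)(1-\rho^{2N})=q(1+\rho).\tag{8}$$

(c) Suppose that all agents have the same $q$ and are active in each of $T$ time slots, with messages passing between consecutive slots. Then $\mathcal E$ equals the minimax error of one agent after $T$ steps, whatever the topology.

*Proof:* (a) Every feasible flow has $f_j\le1+\sum_{i<j}\delta_i$. The largest gain allowed by (5) is nondecreasing in the inflow and in the earlier gains. By induction, no feasible flow has larger gains than the stated one. The stated flow is realized on a path through all active vertices.

(b) The recursion in (a) is monotone and homogeneous in its state, which consists of $f$ and the $N$ accumulated gains. By (8), it has the geometric solution

$$f_{j+1}=\rho^{-2j},\qquad qc_j=(1-\rho)^2\rho^{-2j}.$$

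After one cycle the actual state is positive. It then lies between two multiples of the geometric solution, and it stays between them.

(c) Add (5) over the agents in each slot. Since $H$ is subadditive, the totals form a feasible flow for one agent. Conversely, the chosen agent can work alone. ∎

For $N=1$, equation (8) gives $\rho=1-\sqrt q$, as in [11], [12]. As $N\to\infty$, it gives $(1-q)/(1+q)$, the rate of gradient descent. For fixed $N$ and $q\to0$, it gives $1-\rho\sim\sqrt{q/N}$.

## VI. Gradient Noise

**Assumption 2 (Noise).** A query of agent $k$ at $x$ returns $\widehat{\nabla J_k}(x)=\nabla J_k(x)+\xi$. Conditioned on the past and on the current step-sizes, $\xi$ has mean zero and second moment at most $\alpha\|x-w^o\|^2+\sigma_k^2$. ∎

### A. Accelerated Diffusion on Random Topologies

Consider the random model of [1]. At time $i$ the agents use random step-sizes $\mu_k(i)\ge0$, with means $\bar\mu_k>0$ and second moments $\bar\mu_k^{(2)}$. They also use a random left-stochastic matrix $[a_{\ell k}(i)]$ with mean $\bar A$. The step-sizes are independent of the past. The matrix is independent of the past and of the current step-sizes and noise.

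With $\theta=\lambda_k\mu_k(i)$ and all vectors initially zero, agent $k$ runs

$$
\begin{aligned}
x_{k,i}&=(1-\theta)m_{k,i-1}+\theta w_{k,i-1},\\
\psi_{k,i}&=(1-\theta)w_{k,i-1}+\theta x_{k,i}-\mu_k(i)\widehat{\nabla J_k}(x_{k,i}),\\
m_{k,i}&=(1-\theta)m_{k,i-1}+\theta\psi_{k,i},\\
w_{k,i}&=\textstyle\sum_\ell a_{\ell k}(i)\psi_{\ell,i}.
\end{aligned}\tag{9}
$$

**Theorem 2 (Mean-square stability).** Let Assumptions 1 and 2 hold in this random model. Suppose that every agent satisfies

$$\boxed{\ \mu_k(i)\le\frac1{2\sqrt{\lambda_kL_k}},\qquad 4\alpha\,\frac{\bar\mu_k^{(2)}}{\bar\mu_k}\le\lambda_k\ }\tag{10}$$

Then the mean-square error of every agent is bounded, for every $\bar A$. Moreover, let $\beta=1-\frac12\min_k\lambda_k\bar\mu_k$, and let $\pi$ be any probability vector with $\bar A\pi=\pi$. Then

$$\sum_k\pi_k\,\mathbb E\|w_{k,i}-w^o\|^2\le O(\beta^i)+\frac{4\max_k\sigma_k^2\bar\mu_k^{(2)}}{\min_k\lambda_k\bar\mu_k}.\tag{11}$$

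*Proof:* See Appendix C. ∎

The steady-state term has the same form as in [1]. The condition in [1] is $\bar\mu_k^{(2)}/\bar\mu_k<\lambda_k/(\alpha+L_k^2)$, which certifies a contraction of order at most $q^2$ per step. Ordinary diffusion with fixed step-sizes is limited to order $q$ in the worst case. For agents with a common $q$, condition (10) permits order $\sqrt q$ whenever $\alpha\le\frac12\lambda_k\sqrt{\lambda_kL_k}$. By Corollary 1(c), this order cannot be improved.

### B. Attainable Error Reduction

We now take $\alpha=0$. The response at each active vertex is a function of the query and of a random seed drawn independently for that vertex. A *span strategy* keeps its queries and output in the linear span of the gradient responses available to it. Let $\mathcal E_\sigma$ denote (4) for span strategies, with the worst case also taken over the noise.

For $U\subseteq V$, define

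$$S(U)\triangleq\max_\omega\sum_kq_k\Big(\sum_{v\in U\cap V_k}\sqrt{\omega_v}\Big)^2 .\tag{12}$$

Here $\omega_v$ is the probability that a random path from source to sink visits $v$, and the maximum is over all distributions on paths. Give each $v\in V_k$ the signal-to-noise ratio $\iota_v=\lambda_k^2R^2/\sigma_k^2\in(0,\infty]$, and set

$$Q\triangleq\min_{C\subseteq V}\Big[S(V\setminus C)+\sum_{v\in C}\iota_v\Big].\tag{13}$$

**Theorem 3 (Error reduction under noise).** Let Assumption 1 and the preceding noise model hold.

(a) For every pattern with all $q_k\le1/32$, we have $\mathcal E_\sigma\ge R^2(1-128\,Q)$.

(b) For every server-based pattern, we have $\mathcal E_\sigma\le R^2\big(1-\frac1{66}\min\{1,Q\}\big)$.

(c) For every pattern, $\Gamma\ge1+S(V)$.

*Proof:* See Appendices D and E. ∎

When both (a) and (b) apply, the fraction of the squared error that can be removed is of order $\min\{1,Q\}$. For example, take a sequential pattern in which agent $k$ acts $n_k$ times. Then $S(V)=\sum_kq_kn_k^2$, and $Q$ is within a factor of four of

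$$\sum_k\min\Big\{q_kn_k^2,\ \frac{n_k\lambda_k^2R^2}{\sigma_k^2}\Big\}.$$

Theorem 3 also shows that combining parallel streams can be essential even without noise. Let $P$ be prime, and identify $P^2$ agents with the nonvertical lines of the plane $\mathbb F_P^2$. There are $P$ phases. In phase $j$, each point with abscissa $j$ runs a stream that visits, one after another, the $P$ agents whose lines contain it. All information is shared between phases.

Choosing a uniform stream in each phase gives $S(V)\ge qP^3$. Two points with different abscissas lie on exactly one line, so the vertices of a single path have $\sum_kn_k^2\le P^2+P(P-1)$. Take $q=P^{-5/2}$ and let $P\to\infty$. By Theorems 1 and 3, the error of (6a)–(6d) tends to zero, while the minimax error from the gradients on any one path tends to $R^2$.

## VII. Conclusion

For smooth strongly convex costs with a common minimizer and noiseless gradients, the minimax error of every asynchronous pattern is given exactly by a convex flow problem. Diffusion with private momentum attains it. The same structure gives a strategy that is stable on every random topology and is accelerated when the relative noise is small. Two questions are not settled here: the noisy limit for general patterns and unrestricted strategies, and the price of not knowing a nonsequential pattern in advance.

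## Appendix A: Upper Bound in Theorem 1

Translate the coordinates so that $w^o=0$. The vector sent by the source then has norm at most $R$.

Fix $v\in V_k$ with $c_v>0$, and drop the indices. The function

$$h(x)=\frac{J(x)-J(0)}{\lambda}-\tfrac12\|x\|^2$$

is convex and has a $b$-Lipschitz gradient. Both $h$ and $\nabla h$ vanish at the origin. At the query $x$, define

$$p=-\nabla h(x)=x-\nabla J(x)/\lambda,\qquad x^+=x+p/b,\qquad D=h(x)-\|p\|^2/(2b).$$

The vector stored in (6d) is $(1-q)x^+$. If primes denote the same quantities at another point, then (1) becomes

$$D\le D'+\langle p,\,x'^+-x^+\rangle .\tag{14}$$

Taking the origin as the unprimed point shows that $D\ge0$ at every point.

Let $c'=c-\delta$. Apply (14) with weight $c'$ to the agent's previous query, and with weight $\delta$ to the origin. (If there is no previous query, then $c'=0$.) The vector $m$ in (6b) equals $(1-q)x'^+$, so

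$$cD-c'D'\le-\langle p,\ cx^+-c\tau m\rangle=-c(1-\tau)\langle p,w\rangle-\frac cb\|p\|^2 .$$

By Lemma 1, $\sqrt{f+\delta}=\sqrt f+r$. Hence

$$(1-q)c(1-\tau)=\delta-r^2=2r\sqrt f,\qquad (1-q)c/b=r^2 .$$

Multiplying by $1-q$ and using (6c) gives

$$(1-q)(cD-c'D')\le f\|w\|^2-\|\sqrt f\,w+rp\|^2=f\|w\|^2-(f+\delta)\|\psi\|^2 .\tag{15}$$

The left side telescopes along each $V_k$ to a nonnegative number. The right side is zero at idle vertices and at vertices with $c_v=0$. Summing over all idle and active vertices, we obtain

$$\sum_v(f_v+\delta_v)\|\psi_v\|^2\le\sum_vf_v\|w_v\|^2 .$$

Jensen's inequality in (6a) gives $f_v\|w_v\|^2\le\sum_uF_{uv}\|\psi_u\|^2$. Summing this over the same vertices and the sink yields

$$\Gamma\|\hat w\|^2+\sum_vf_v\|w_v\|^2\le R^2+\sum_v(f_v+\delta_v)\|\psi_v\|^2 .$$

The last two inequalities imply $\Gamma\|\hat w\|^2\le R^2$. ∎

## Appendix B: Lower Bound in Theorem 1

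By scaling, take $R=1$. Choose $q_k'\in(q_k,1)$, let $\Gamma'$ be the network gain for these parameters, and put $\varepsilon=1/\Gamma'$. We prove that $\mathcal E\ge\varepsilon$. This suffices: as $q_k'\downarrow q_k$, the compact feasible sets decrease to the original one, so $\Gamma'\to\Gamma$.

*Step 1: The dual solution.* Treat $F_{uv}$, $f_v$ and the gains at active vertices as nonnegative variables. Splitting the flow evenly at each vertex, with $\delta_v=q_k'f_v$, makes all variables positive and (5) strict. Lagrange multipliers therefore exist [18, Thm. 28.2]. The Lagrangian is

$$
\begin{aligned}
&\sum_uF_{u,\rm sink}+e_{\rm source}\Big(1-\sum_uF_{{\rm source},u}\Big)
+\sum_vd_v\Big(\sum_uF_{uv}-f_v\Big)\\
&\quad+\sum_ve_v\Big(f_v+\delta_v-\sum_uF_{vu}\Big)
+\sum_k\sum_{v\in V_k}\nu_v\big[q_k'c_v-H(f_v,\delta_v)\big],
\end{aligned}
$$

where $\nu_v\ge0$. Its supremum is $\Gamma'$. Apart from the constant $e_{\rm source}$, it is positively homogeneous. Hence $e_{\rm source}=\Gamma'$, and the homogeneous part is nonpositive.

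Divide all multipliers by $\Gamma'$, so that $e_{\rm source}=1$, and set $d_{\rm sink}=\varepsilon$. The coefficients of $F_{uv}$ give $d_v\le e_u$ on every edge. Taking $\delta_v=0$ gives $e_v\le d_v$. For $v\in V_k$, define

$$\eta_v=q_k'\sum_{u\in V_k,\ u\succeq v}\nu_u .$$

The terms that involve $(f_v,\delta_v)$ give

$$(e_v+\eta_v)(f+\delta)\le(d_v+\eta_v)f+\nu_vH(f,\delta)\qquad\text{for all }f,\delta\ge0 .\tag{16}$$

Since $e_v\ge\varepsilon$, taking $f=0$ shows that $\nu_v>0$. Put $t_v=\nu_v/(d_v+\eta_v)$. With $f=t_v^2$ and $f+\delta=(1+t_v)^2$, inequality (16) becomes

$$e_v+\eta_v\le(d_v+\eta_v)\frac{t_v}{1+t_v}.$$

Raise $e_v$ until equality holds, and let $I_v=(e_v,d_v]$. These intervals are nonempty and lie in $(\varepsilon,1]$. If $u\prec v$, then $I_u$ lies above $I_v$. Furthermore,

$$t_v|I_v|=e_v+\eta_v,\qquad t_v(1+t_v)|I_v|=\nu_v .\tag{17}$$

*Step 2: The costs.* The endpoints of the intervals, together with $\varepsilon$, divide $(0,1]$ into $K$ cells. Embed the step functions on these cells, with the $L^2$ inner product, into $\mathbb R^M$ by a uniformly random linear isometry. We identify each step function with its image. The minimizer will be the constant function $\mathbf 1$, which has norm one.

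For $v\in V$, let $p_v$ equal $0$ on $(0,e_v]$, equal $1+t_v$ on $I_v$, and equal $1$ on $(d_v,1]$. Append to each $V_k$ a last index $\infty$, with $p_\infty=\mathbf 1$ and $\eta_\infty=0$. By (17),

$$\langle p_v,\mathbf 1\rangle=1+\eta_v .$$

For agent $k$, put $y^o=\mathbf 1/(1-q)$ and

$$\phi(y)=\max_{v\in V_k\cup\{\infty\}}\langle p_v,\,y^o-y\rangle\quad\text{if }\|y\|\le\frac1{1-q},$$

with $\phi=+\infty$ elsewhere. Define $J_k$ by (2).

All affine terms vanish at $y^o$, so $-\mathbf 1\in\partial\phi(y^o)$. Since $b(y^o-\mathbf 1)=\mathbf 1$, the proximal point of $\mathbf 1$ is $y^o$. Then (3) gives $\nabla J_k(\mathbf 1)=0$, and Assumption 1 holds.

*Step 3: A query reveals nothing below its own interval.* For $v\in V_k$, let $J^{(v)}$ be the cost obtained by keeping only the terms $u\preceq v$ in $\phi$. Each $\langle p_u,y^o\rangle$ is a fixed number. Therefore $J^{(v)}$ depends only on the images of the cells above $e_v$.

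Let $\Pi_v$ project onto the span of the cells below $d_v$. We claim that there is $\zeta>0$, independent of $M$, such that $J_k$ and $J^{(v)}$ have the same value and gradient at $x$ whenever

$$\|\Pi_vx\|\le\zeta\|x\| .\tag{18}$$

By the optimality condition, the proximal point for $J^{(v)}$ is $y=s(x+p/b)$. Here $0<s\le1$, and $p$ is a convex combination of the $p_u$ with $u\in V_k$, $u\preceq v$. In particular, $\|sx\|\le\|y\|+\|p\|/b$ is bounded independently of $x$ and $M$.

Let $v'$ be a later index of the same agent, possibly $\infty$. The function $p_v-p_{v'}$ vanishes above $d_v$ and equals $t_v$ on $I_v$. The function $p$ vanishes below $e_v$ and lies in $[0,1+t_v]$ on $I_v$. By (17),

$$0\le\langle p_v-p_{v'},p\rangle\le\nu_v .$$

We also have

$$\langle p_v-p_{v'},y^o\rangle=\frac{\eta_v-\eta_{v'}}{1-q}\ge\frac{q'\nu_v}{1-q}.$$

Since $1/b=q/(1-q)$, condition (18) implies

$$\langle p_v-p_{v'},\,y^o-y\rangle\ge\frac{(q'-q)\nu_v}{1-q}-\zeta\|p_v-p_{v'}\|\,\|sx\| .$$

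This is positive for all sufficiently small $\zeta$. The omitted terms thus leave the value of $\phi$ at $y$ unchanged, and they can only increase it elsewhere. So $y$ is also the proximal point for $J_k$, which proves the claim.

*Step 4: Arbitrary strategies.* Simulate a given strategy by answering each query $x_v$ with $J^{(v)}$. In this simulation, $x_v$ depends only on the seed and on the images of the cells above $d_v$. Given these, each remaining basis vector is uniform on the unit sphere of a subspace of dimension at least $M-K$. By Markov's inequality, (18) fails with probability at most $K/(\zeta^2(M-K))$. The same bound applies to the output, with $d_{\rm sink}=\varepsilon$.

With probability tending to one as $M\to\infty$, condition (18) therefore holds for all queries and for the output. On this event, Step 3 and induction show that the simulation coincides with the true run. The part of $\mathbf 1$ below $\varepsilon$ has norm $\sqrt\varepsilon$, so

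$$\|\hat w-\mathbf 1\|\ge\max\{\|\hat w\|-1,\ \sqrt\varepsilon-\zeta\|\hat w\|\}\ge\sqrt\varepsilon-2\zeta .$$

The worst-case error is at least the average error over the embedding. Letting $M\to\infty$ and then $\zeta\to0$ gives $\mathcal E\ge\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

Translate so that $w^o=0$, and put $\Phi(x)=\frac2\lambda(J(x)-J(0))$. Then $\Phi(x)\ge\|x\|^2$.

**Lemma 2 (One noisy step).** Let $\Omega,f,\delta\ge0$ and $c>0$ satisfy $\delta\le c$, $\delta^2\le qcf$ and $W\triangleq\Omega+f+\delta>0$. Given vectors $z,w,m$, put $\theta=\delta/c$ and

$$
\begin{aligned}
x&=(1-\theta)m+\theta w,& \hat p&=x-(\nabla J(x)+\xi)/\lambda,\\
z^+&=(\Omega z+fw+\delta\hat p)/W,& m^+&=(1-\theta)m+\theta z^+ .
\end{aligned}
$$

If $\mathbb E\xi=0$, then

$$\mathbb E\big[W\|z^+\|^2+c\Phi(m^+)\big]\le\Omega\|z\|^2+f\|w\|^2+(c-\delta)\Phi(m)+\frac{2\delta^2\,\mathbb E\|\xi\|^2}{\lambda^2W}.$$

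*Proof:* Let $g=\nabla J(x)/\lambda$. We have $m^+-x=\theta(z^+-w)$ and $c\theta^2/q\le f$. Smoothness therefore gives

$$c\Phi(m^+)\le(c-\delta)\big[\Phi(x)+2\langle g,m-x\rangle\big]+\delta\big[\Phi(x)+2\langle g,z^+-x\rangle\big]+f\|z^+-w\|^2 .$$

By convexity, the first bracket is at most $\Phi(m)$. By strong convexity, the second is at most

$$2\langle g,z^+\rangle-\|x\|^2\le\|z^+\|^2-2\langle\hat p,z^+\rangle-\tfrac2\lambda\langle\xi,z^+\rangle .$$

Substitute $\delta\hat p=Wz^+-\Omega z-fw$, and use $2\langle z,z^+\rangle\le\|z\|^2+\|z^+\|^2$. This yields

$$W\|z^+\|^2+c\Phi(m^+)\le\Omega\|z\|^2+f\|w\|^2+(c-\delta)\Phi(m)-\tfrac{2\delta}\lambda\langle\xi,z^+\rangle .$$

Finally, $\mathbb E\langle\xi,z^+\rangle=-\delta\,\mathbb E\|\xi\|^2/(\lambda W)$. ∎

The first three lines of (9) are the case $\Omega=0$, $c=1$, $\delta=\theta$, $f=1-\theta$. By (10), $\theta\le\sqrt q/2$, so $\theta^2\le q(1-\theta)$ as required. Let

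$$X_{k,i}=\|w_{k,i}\|^2+\Phi_k(m_{k,i}).$$

Then $\|x_{k,i}\|^2\le X_{k,i-1}$. Apply Lemma 2 conditionally, average over the step-size, and use (10):

$$
\begin{aligned}
\mathbb E\big[\|\psi_{k,i}\|^2+\Phi_k(m_{k,i})\big]
&\le\big(1-\lambda_k\bar\mu_k+2\alpha\bar\mu_k^{(2)}\big)\mathbb EX_{k,i-1}+2\sigma_k^2\bar\mu_k^{(2)}\\
&\le\beta\,\mathbb EX_{k,i-1}+2\sigma_k^2\bar\mu_k^{(2)} .
\end{aligned}
$$

Jensen's inequality and independence give $\mathbb E\|w_{k,i}\|^2\le\sum_\ell\bar a_{\ell k}\mathbb E\|\psi_{\ell,i}\|^2$. Hence, if $0<s\le1$ and $\pi\ge0$ satisfy $s\bar A\pi\le\pi$, then

$$s\sum_k\pi_k\mathbb EX_{k,i}\le\beta\sum_k\pi_k\mathbb EX_{k,i-1}+2\sum_k\pi_k\sigma_k^2\bar\mu_k^{(2)} .\tag{19}$$

Taking $s=1$ and iterating proves (11). To bound every agent, choose $s\in(\beta,1)$ and $\pi=\sum_{j\ge0}(s\bar A)^j(1,\dots,1)^{\mathsf T}$. This vector is positive and satisfies $s\bar A\pi\le\pi$. Recursion (19) is then stable because $\beta/s<1$. ∎

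## Appendix D: Proof of Theorem 3(b) and (c)

*Part (c).* Take a distribution on paths that attains $S(V)$, and regard it as a unit flow. Choose gains such that

$$c_v=q_k\Big(\sum_{u\in V_k,\ u\preceq v}\sqrt{\omega_u}\Big)^2 ,\tag{20}$$

and route each gain to the sink. Then $f_v\ge\omega_v$ and $\delta_v^2\le4q_kc_v\omega_v$. Since $H\le\delta^2/(4f)$ and $H(f,0)=0$, the flow is feasible. It delivers $1+S(V)$.

*Part (b).* Let $\mathcal D$ be the set of gain vectors $\delta\ge0$ for which some path distribution satisfies

$$\delta_v^2\le q_kc_v\omega_v/2\qquad\text{for all }k\text{ and }v\in V_k .$$

This set is compact and convex. For any $U\subseteq V$, restrict the sum in (20) to $U$, use the $\omega$ that attains $S(U)$, and divide by eight. This gives a member of $\mathcal D$ that is supported on $U$ and has total $S(U)/8$.

Let $\delta$ maximize $\sum_v(\delta_v-4\delta_v^2/\iota_v)$ over $\mathcal D$, and put $\Delta=\sum_v\delta_v$. First-order optimality gives

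$$\sum_v(\delta_v'-\delta_v)(1-8\delta_v/\iota_v)\le0\qquad\text{for all }\delta'\in\mathcal D .\tag{21}$$

The choice $\delta'=0$ shows that $8\sum_v\delta_v^2/\iota_v\le\Delta$. Let $C=\{v:\delta_v>\iota_v/16\}$, so that $\sum_{v\in C}\iota_v\le16\Delta$. Using in (21) the member of $\mathcal D$ constructed for $U=V\setminus C$ gives $S(V\setminus C)\le16\Delta$. Thus $Q\le32\Delta$.

The strategy ignores vertices with $\delta_v=0$. The server holds a vector $z$, initially zero, and a weight $\Omega$, initially one. Each $m_k$ is initially zero.

- When $v\in V_k$ starts, it copies $w_v=z$, removes the weight $f_v=\omega_v/2$ from the server, and queries the point $x$ of Lemma 2 with $c=c_v$.
- When $v$ finishes, the triple $(z,\Omega,m_k)$ is replaced by $(z^+,W,m^+)$.

Vertices in progress at the same time are incomparable, so their $\omega_v$ sum to at most one. Hence $\Omega\ge1/2$ throughout. Consider the potential

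$$\Omega\|z-w^o\|^2+\sum_{v\text{ in progress}}f_v\|w_v-w^o\|^2+\sum_k\frac{2c^{(k)}}{\lambda_k}\big(J_k(m_k)-J_k(w^o)\big),$$

where $c^{(k)}$ is the total gain of the finished vertices of agent $k$. It starts at no more than $R^2$ and does not change when a vertex starts. The seed of $v$ is independent of the state just before $v$ finishes. By Lemma 2, that finish raises the expected potential by at most $4R^2\delta_v^2/\iota_v$.

The final weight is $1+\Delta$. Therefore

$$\frac{\mathbb E\|z-w^o\|^2}{R^2}\le\frac{1+\Delta/2}{1+\Delta}\le1-\frac{Q}{2(32+Q)}\le1-\frac{\min\{1,Q\}}{66}.\qquad∎$$

## Appendix E: Proof of Theorem 3(a)

Take $R=1$. We may assume $Q\le1/128$. Let $C$ attain (13), and write $U=V\setminus C$, $S=S(U)$ and $Y=\sum_{v\in C}\iota_v$.

*Step 1: Intervals.* Consider positive lengths $(l_v)_{v\in U}$ that satisfy $q_k\sum_{v\in U\cap V_k}1/l_v\le1$ for every $k$. By the Cauchy–Schwarz inequality, the infimum of $\sum_v\omega_vl_v$ over these lengths is the objective in (12). By the minimax theorem [18, Cor. 37.3.2], some choice gives every path a total length of at most $2S$.

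Give each $v\in U$ an interval $I_v$ of length $16l_v$. Its left endpoint is the largest right endpoint among its predecessors in $U$, or zero if there are none. These intervals lie in $(0,32S]$, and their endpoints divide the covered region into cells.

The *target* $v^*$ of $v\in C$ is the next vertex of the same agent in $U$. If there is none, set $v^*=\infty$. Lengthen the cells by a total of $64Y$, allocating this amount to maximize

$$\sum_{v\in C,\ v^*\ne\infty}\iota_v\log(\text{length added to }I_{v^*}).$$

Skip this operation if the sum is empty. The multiplier of the budget constraint is at most $Y/(64Y)$. The optimality conditions therefore give, for every cell,

$$\sum_{v\in C:\ I_{v^*}\text{ contains the cell}}\frac{\iota_v}{|I_{v^*}|}\le\frac1{64}.\tag{22}$$

The intervals keep their order and now occupy a length of at most $32S+64Y\le1/2$. Let $I_\infty$ be the rest of $(0,1]$, regarded as one more cell. It also satisfies (22), because $2Y\le1/64$.

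Divide every cell into many equal *pieces*. We work in the space of step functions on the pieces, with the $L^2$ inner product.

*Step 2: The costs.* Fix an agent. List its intervals in order as $I_1,\dots,I_n$, ending with $I_n=I_\infty$. Let $\mathcal X_j$ consist of the functions $\chi$ supported on $I_j$ with $0\le\chi\le4/|I_j|$ and $\int\chi=2$. Put

$$o_j=\sum_{i=j}^n\frac8{b|I_i|},\qquad o_{n+1}=0 .$$

Define the cost by (2), with

$$\phi(y)=\max\Big\{-\langle\mathbf 1,y\rangle,\ \max_j\max_{\chi\in\mathcal X_j}\big(o_j-\langle\chi,y\rangle\big)\Big\}\quad\text{if }y\ge0,$$

and $\phi=+\infty$ elsewhere. Since $q\le1/32$,

$$o_1\le\frac8{1-q}\Big(\frac1{16}+2q\Big)\le\frac1{1-q}.$$

The term $-\langle\mathbf 1,y\rangle$ therefore attains the maximum at $y^o=\mathbf 1/(1-q)$. As in Appendix B, the minimizer of the cost is $\mathbf 1$.

Suppose that $x$ vanishes on a set $Z\subseteq I_j$ with $|Z|\ge|I_j|/2$. Keep only the terms indexed by $1,\dots,j$ in $\phi$. The proximal point is then $y=(x+p/b)_+$, where $p$ is a convex combination of members of $\mathcal X_1,\dots,\mathcal X_j$. On $Z$ we have $y\le4/(b|I_j|)$. The function $\chi$ equal to $2/|Z|$ on $Z$ and zero elsewhere belongs to $\mathcal X_j$, and it gives

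$$o_j-\langle\chi,y\rangle\ge o_{j+1}.$$

Every omitted term is at most $o_{j+1}$, because $y\ge0$. So $y$ is also the true proximal point. By (3), on pieces where $x=0$, the gradient vanishes outside $I_1\cup\dots\cup I_j$ and has magnitude at most $4\lambda/|I_j|$ on $I_j$.

*Step 3: The noise.* Vertices in $U$ return exact gradients. For each $v\in C$ and each piece of $I_{v^*}$, toss an independent coin with success probability $\gamma_v=16\iota_v/|I_{v^*}|$.

The response at $v$ alters the gradient only on those pieces of $I_{v^*}$ where its magnitude is at most $4\lambda_k/|I_{v^*}|$. There it multiplies the gradient by $1/\gamma_v$ on success and by zero on failure. For every query, the response is unbiased, and its variance is at most

$$\frac{16\lambda_k^2}{\gamma_v|I_{v^*}|}=\sigma_k^2 .$$

Call a piece *leaked* if one of its coins succeeds. By (22), this has probability at most $1/4$. As the pieces shrink, the probability that at most half of every cell is leaked tends to one.

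On this event, we claim that each response at a vertex $v$ is supported on the leaked pieces and the intervals $I_u$ with $u\in U$, $u\preceq v$. Assume the claim for the predecessors of $v$. A span strategy then queries a point that vanishes on the unleaked part of $I_v$ if $v\in U$, or of $I_{v^*}$ if $v\in C$. Step 2 applies. For $v\in C$, the noise also removes the gradient on all unleaked pieces of $I_{v^*}$. This proves the claim.

The output therefore vanishes on the unleaked part of $I_\infty$. The expected leaked length in $I_\infty$ is at most $16Y$. Letting the pieces shrink, we conclude that

$$\mathcal E_\sigma\ge1-32S-64Y-16Y\ge1-128\,Q .\qquad∎$$
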